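\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\AR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\rank}{\mathrm{rank}}

\begin{document}

\title{Near-linear inapproximability of the dimension\\ of normalized nonnegative models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A normalized nonnegative model explains a table of rating probabilities by writing every user as a mixture of a few common types. Stark proved that minimizing the number of types, the dimension of the model, is NP-hard. We show that the dimension admits almost no approximation. For complete tables with $N$ entries, approximation within $N^{1-\varepsilon}$ is NP-hard under randomized reductions, and the randomized exponential time hypothesis rules out the factor $N/2^{O((\log\log N)^2)}$. Hardness of nonnegative rank cannot give a factor above $\sqrt N$. If entries may be missing, as in Stark's decision problem, a polynomial gap appears already in dimension two. For $U$ users and every fixed $d\ge2$, it is NP-hard under deterministic reductions to distinguish dimension at most $d$ from dimension at least $U^{1-1/d-\varepsilon}$. For a large enough constant $d$, the latter bound reaches $N^{1-\varepsilon}$.
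\end{abstract}

\section{Introduction}

A recommender system can explain its predictions only if its description of the users is small enough to be read. In the \emph{normalized nonnegative models} studied by Stark~\cite{stark}, each user is a probability distribution over $D$ types, and each type answers each item in a prescribed random way. Giving every user a type of her own fits any consistent data and explains nothing. One therefore wants the \emph{dimension} $D$ to be small.

The main theorem of~\cite{stark} says that \emph{MinDim}, the problem of finding the smallest dimension, is NP-hard. This leaves room for useful algorithms. A model that is somewhat too large may still be interpretable, and one might hope to find a moderate model at least when a very small one exists.

Are such guarantees possible? We show that in the worst case they are not (section~\ref{sect:hardness}). On complete data, MinDim cannot be approximated within a factor that is \emph{almost linear in the size of the whole table}. On data with missing entries, it is NP-hard to find a model whose dimension is a small power of the table size, even when a \emph{two-dimensional} model exists.

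The reduction in~\cite{stark} uses a single item, so that MinDim becomes nonnegative matrix factorization. That route cannot give more than the square root of the table size (section~\ref{sect:nmf}). Our reductions use many items and rely on normalization, which forces every type to answer every item. Section~\ref{sect:related} compares the results with earlier work and credits the techniques we borrow. The proofs are in the appendices.

\subsection*{Notation}

We write $[n]=\{1,\dots,n\}$, and logarithms have base two. There are $U$ users, $I$ items and $Z$ ratings, and $N=UIZ$. A \emph{table} $P$ has entries $P_{uiz}$ indexed by $[U]\times[I]\times[Z]$, each of which is a rational number in $[0,1]$ or is missing. It is \emph{complete} if no entry is missing and $\sum_zP_{uiz}=1$ for all $u,i$. It is an \emph{exclusion table} if all its known entries are zero. The \emph{value} of a system of constraints is the largest fraction of them that one assignment satisfies.

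\section{Normalized nonnegative models}\label{sect:model}

A model of dimension $D$ consists of probability vectors $\vec p_u\in\AR^D_+$ and vectors $\vec E_{iz}\in\AR^D_+$ such that $\sum_z\vec E_{iz}=(1,\dots,1)^T$ for every item $i$. It is a model \emph{for} $P$ if $\vec p_u^{\,T}\vec E_{iz}=P_{uiz}$ for all known entries. Let $\dim(P)$ be the least dimension of a model for $P$. If $P$ has any model, then $\dim(P)\le U$: give user $u$ the $u$-th unit vector, and store her predicted probabilities in the $u$-th coordinates of the item vectors.

Our lower bounds use only the zeros of the table. User $u$ \emph{excludes} $(i,z)$ if $P_{uiz}$ is known and equals zero. A \emph{stereotype} is a map $g:[I]\to[Z]$. It \emph{serves} $u$ if $u$ excludes none of the pairs $(i,g(i))$.

\begin{lemma}\label{lem:cover}
Suppose that a model of dimension $D$ satisfies $\vec p_u^{\,T}\vec E_{iz}<1/(IZ^2)$ whenever $u$ excludes $(i,z)$. Then there are $D$ stereotypes that together serve all users. In particular, if no stereotype serves more than $K$ users, then $\dim(P)\ge U/K$. For an exclusion table, $\dim(P)$ is the least number of stereotypes that together serve all users.
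\end{lemma}

For upper bounds on complete tables we have to match every probability exactly. The next lemma repairs a model that is nearly correct.

\begin{lemma}\label{lem:repair}
If $P$ and $P'$ are complete tables with $P_{uiz}\ge(1-1/I)P'_{uiz}$ for all $u,i,z$, then $\dim(P)\le IZ\dim(P')$.
\end{lemma}

Both lemmas are proved in appendix~\ref{app:lemmas}.

\section{Computational complexity}\label{sect:hardness}

The problem appears in two forms in~\cite{stark}. MinDim asks for $\dim(P)$ when $P$ is complete. Its decision version \emph{NNM$_D$} asks whether $\dim(P)\le D$, and allows missing entries. We strengthen the hardness of both through the following promise problem.

\emph{GapDim$(a,b)$}. \emph{Problem instance}: a table $P$ with $\dim(P)\le a$ or $\dim(P)\ge b$. \emph{Acceptance condition}: $\dim(P)\le a$.

Our first theorem concerns complete tables; it is proved in appendix~\ref{app:complete}. Randomized algorithms and reductions have bounded two-sided error. By the \emph{randomized exponential time hypothesis} (rETH) we mean that no randomized algorithm decides 3SAT on $v$ variables in time $2^{o(v)}$.

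\begin{theorem}\label{thm:complete}
\emph{(a)} For every $\varepsilon\in(0,1/2)$ there is a constant $Z$ such that GapDim$(U^\varepsilon,U^{1-\varepsilon})$ is NP-hard under randomized polynomial-time reductions on complete tables with $Z$ ratings and $IZ\le U^\varepsilon$.

\emph{(b)} There is a constant $C$ such that the following holds for $R=2^{C(\log\log U)^2}$. Under rETH, no randomized polynomial-time algorithm solves GapDim$(R,U/R)$ on complete tables with $IZ\le R$.
\end{theorem}

The gap in (a) is $U^{1-2\varepsilon}\ge N^{1-3\varepsilon}$, and the gap in (b) is $U/R^2\ge N/R^3$. Hence, for every $\varepsilon>0$, MinDim has no polynomial-time $N^{1-\varepsilon}$-approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under rETH it has none within $N/2^{C'(\log\log N)^2}$, for some constant $C'$. The trivial model already achieves the factor $U\le N$.

The optimum in Theorem~\ref{thm:complete} grows with the table. With missing entries it can be kept constant, and the reduction can be made deterministic. We prove this in appendix~\ref{app:missing}.

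\begin{theorem}\label{thm:missing}
For every $\varepsilon\in(0,1/2)$ there is a constant $c\ge1$ such that, for every fixed integer $d\ge2$, the problem GapDim$(d,U^{1-1/d-\varepsilon})$ is NP-hard under deterministic polynomial-time reductions on exclusion tables with $IZ\le U^{c/d}$.
\end{theorem}

Thus it is NP-hard to tell dimension two from dimension $U^{1/2-\varepsilon}$. Dimension one is easy to recognize: for each item, the known entries must agree across users and extend to a distribution.

\begin{corollary}\label{cor:linear}
For every $\varepsilon\in(0,1)$ there is a constant $d$ such that GapDim$(d,N^{1-\varepsilon})$ is NP-hard.
\end{corollary}

Indeed, apply Theorem~\ref{thm:missing} with $\varepsilon/2$. Then $N\le U^{1+c/d}$, and $1-1/d-\varepsilon/2\ge(1-\varepsilon)(1+c/d)$ for large $d$ because $c$ does not depend on $d$.

All these lower bounds on the dimension come from Lemma~\ref{lem:cover}. They therefore also apply to models that fit the known entries only up to an additive error below $1/(IZ^2)$. On exclusion tables we can complement them with an algorithm; see appendix~\ref{app:algorithm}.

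\begin{proposition}\label{prop:algorithm}
Fix $d$. Given an exclusion table with $\dim(P)\le d$, one can find in polynomial time a model for $P$ of dimension at most $\min\{U,(IZ+1)^{d-1}\}\le2N^{1-1/d}$.
\end{proposition}

So, unless $\mathrm{P}=\mathrm{NP}$, Corollary~\ref{cor:linear} requires $d\ge1/\varepsilon$ on such tables. Conversely, Theorem~\ref{thm:missing} with $\varepsilon=1/4$ makes it NP-hard to get below $(IZ)^{d/(4c)}$. The exponent $d-1$ in Proposition~\ref{prop:algorithm} is thus optimal up to a constant factor.

\section{Relation to nonnegative matrix factorization}\label{sect:nmf}

Regard a complete table as a $U\times IZ$ matrix. Every model is a nonnegative factorization of it, so $\rank_+(P)\le\dim(P)$. For $I=1$, the rescaling argument in~\cite{stark} gives equality. Hardness results for nonnegative rank therefore carry over to MinDim. However,
\[
 1\le\rank_+(P)\le\min\{U,IZ\}\le\sqrt N ,
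\]
so no result transferred in this way can give a gap larger than $\sqrt N$.

With many items the two quantities separate. Consider the \emph{table of all stereotypes}. It has one user for each map $g:[I]\to[Z]$, who gives rating $g(i)$ to item $i$ with certainty. Each stereotype serves exactly one user, so the dimension is $U=Z^I$, while the nonnegative rank is at most $IZ$.

Theorem~\ref{thm:complete} says that such a separation is hard to detect. All tables in part (b) have nonnegative rank at most $R$, and the difficulty lies in deciding whether normalization raises the dimension to $U/R$. This is consistent with Lemma~2 of~\cite{stark}, which normalizes a factorization only when both factors have rank $D$.

\section{Related work}\label{sect:related}

We begin with complete tables. Stark's theorem rests on the NP-hardness of exact nonnegative matrix factorization, due to Vavasis~\cite{vavasis}. Arora, Ge, Kannan and Moitra~\cite{agkm} gave a running-time lower bound for that problem under the exponential time hypothesis, and Shitov~\cite{shitov} proved that nonnegative rank is complete for the existential theory of the reals. These results concern exact computation. For the Boolean analogue, biclique cover, Chalermsook, Heydrich, Holm and Karrenbauer~\cite{chhk} proved inapproximability nearly linear in the side length of the matrix. The gaps in Theorem~\ref{thm:complete} are nearly linear in the number of entries. In physics, normalized nonnegative models are known as ontological models, and their size is studied in~\cite{hra,ys}.

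With missing entries, the closest results concern coloring, which Stark also used for quantum models~\cite{starkq}. Given a uniform hypergraph, take its vertices as users and its edges as items. Let the ratings of an edge be its vertices, and let each vertex exclude itself. By Lemma~\ref{lem:cover}, the dimension is the chromatic number. This gives the gap $U^{1-\varepsilon}$ when the optimum is polynomially large~\cite{fk,zuckerman}.

When the optimum is two, the same encoding gives NP-hardness of every constant gap~\cite{drs} and of the gap $(\log U)^{\Omega(1)}$~\cite{bhangale}. Under quasi-polynomial reductions it gives $2^{(\log U)^{\gamma}}$ for some $\gamma\in(0,1)$~\cite{ks}. A recent preprint obtains every constant gap for three-colorable graphs~\cite{openai}. To our knowledge, Theorem~\ref{thm:missing} is the first polynomial gap for NNM$_D$ at constant dimension. It uses polynomially many ratings, as does the reduction in~\cite{stark}, and it does not improve the bounds for coloring itself.

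Several ideas in our proofs have earlier sources. Decoding an assignment from short lists is standard in the hardness of covering problems~\cite{ly}. Sampling a product instance goes back to Berman and Schnitger~\cite{bs}, and replacing the sample by a disperser to Zuckerman~\cite{zuckerman}. Feige and Kilian~\cite{fk} introduced zero knowledge as a means of obtaining small covers in yes-instances. We use the zero-knowledge PCP of Gur, O'Connor and Spooner~\cite{gos} to compute the entries of a table without knowing a witness. The recursion behind Proposition~\ref{prop:algorithm} is in the spirit of algorithms that learn formulas with few terms by larger DNF formulas~\cite{blumsingh}.

\section{Conclusion}

The least dimension of a normalized nonnegative model is hard to approximate within a factor almost as large as the table. When entries are missing, even the promise of a model of constant dimension does not remove this difficulty. Our proofs leave three questions open: whether Theorem~\ref{thm:complete} can be derandomized, whether its $R$ can be made polylogarithmic in $U$, and whether a polynomial gap at constant dimension holds for a fixed number of ratings.

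\appendix

\section{Proof of Theorem~\ref{thm:complete}}\label{app:complete}

We reduce from 3SAT. Let $\varphi$ be a formula of length $n$. By padding we may assume that $n$ is large. We use the zero-knowledge PCP theorem with query bound $n$, in its black-box form, and list one constraint for each random string of the verifier.

\begin{theorem}[{\cite[Theorem 2 and Definition 2.11]{gos}}]\label{thm:zk}
There are a constant $q$, a polynomial-time map from $\varphi$ to a system $\Phi$ of constraints on at most $q$ Boolean variables each, and a randomized polynomial-time algorithm $\mathrm{Sim}$ with the following properties.
\begin{itemize}
\item If $\varphi$ is unsatisfiable, then $\Phi$ has value at most $1/2$.
\item If $\varphi$ is satisfiable, then there is a distribution $\mu$ on satisfying assignments of $\Phi$ such that, for every set $Q$ of at most $n$ variables, $\mathrm{Sim}(\varphi,Q)$ is distributed as $\pi|_Q$ for $\pi\sim\mu$.
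\end{itemize}
\end{theorem}

By repeating all constraints equally often, we may assume that there are at least $n$ of them. To \emph{reject} means to output a fixed no-instance, such as a large table of all stereotypes. If some constraint has no satisfying assignment, we reject at once.

Consider the following game. A referee draws a uniformly random constraint and a uniformly random variable of it. One player receives the constraint and names an assignment that satisfies it. The other receives the variable and names a bit. They win if they agree on that variable. If $\Phi$ has value at most $1/2$, they win with probability at most $1-1/(2q)$. Raz's parallel repetition theorem~\cite{raz} then gives a constant $\beta>0$, depending only on $q$, such that they win $t$ simultaneous independent copies with probability at most $2^{-\beta t}$, for every $t$.

\subsection*{The reduction}

The reduction has two parameters, which we fix at the end: a power of two $G\ge2$ and a multiple $s$ of $G$. Put
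\[
 t=\lceil\beta^{-1}\log(8G)\rceil,\qquad Z=2^{qt},\qquad U=2^s,\qquad H=4^{s/G}.
\]
Our choices will satisfy $(s+q)t\le n$ and $U\ge n$.

The items are the $t$-tuples of constraints, so $I\ge n$. For an item $i$, let $A_i$ be the set of $t$-tuples that consist of one satisfying assignment for each of its constraints. We identify $A_i$ with a subset of $[Z]$. For a $t$-tuple $y$ of variables, write $y\prec i$ if each component of $y$ occurs in the corresponding constraint of $i$. In that case each $z\in A_i$ induces a string $z|_y\in\{0,1\}^t$. Let $\nu$ be the distribution of the second player's question $y$ in the repeated game. Finally, put
\[
 K=4HIZ,\qquad m=4K^2\lceil\log(KU)\rceil .
\]
The reduction proceeds in three steps.

\begin{enumerate}
\item Draw $4HU$ independent \emph{candidates}. A candidate $u$ consists of $s$ independent pairs $(y^k,B^k)$. Here $y^k\sim\nu$, and, independently of $y^k$, the set $B^k\subseteq\{0,1\}^t$ contains each string independently with probability $1/G$. The candidate excludes $(i,z)$ if $z\notin A_i$, or if $y^k\prec i$ and $z|_{y^k}\in B^k$ for some $k$.

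\item For each candidate $u$ and item $i$, run $\mathrm{Sim}$ independently $m$ times on the variables that occur in $y^1,\dots,y^s$ or in $i$. There are at most $(s+q)t\le n$ of them. Let $\hat a_{uiz}$ be the fraction of runs whose output induces $z$ on $i$ and gives each $y^k$ a value outside $B^k$. Set
\[
 w_{uiz}=\begin{cases}0&\text{if $u$ excludes $(i,z)$,}\\ \hat a_{uiz}+1/K&\text{otherwise,}\end{cases}
 \qquad W_{ui}=\sum_zw_{uiz}.
\]

\item Keep the candidates with $W_{ui}\ge1/(2H)$ for all $i$. If fewer than $U$ are kept, reject. Otherwise take the first $U$ of them as users, and output $P_{uiz}=w_{uiz}/W_{ui}$.
\end{enumerate}

The table $P$ is complete, and its zeros are exactly the exclusions from step 1. Each $w_{uiz}$ is a multiple of $1/m$ and $W_{ui}\le2$, so the entries have denominators at most $2m$. The running time is polynomial in $n$, $K$ and $U$. We claim that with probability $1-o(1)$,
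\begin{align}
 \varphi\text{ satisfiable}&\ \Longrightarrow\ \text{no rejection, and }\dim(P)\le K^3\lceil\log(KU)\rceil,\label{eq:yes}\\
 \varphi\text{ unsatisfiable}&\ \Longrightarrow\ \text{rejection, or }\dim(P)\ge U/K.\label{eq:no}
\end{align}

\subsection*{Satisfiable formulas}

A satisfying assignment $\pi$ of $\Phi$ defines a stereotype $g_\pi$, which answers each item by restricting $\pi$. It serves a candidate if and only if $\pi(y^k)\notin B^k$ for all $k$. Define
\[
 a_{uiz}=\PP_{\pi\sim\mu}[\,g_\pi\text{ serves $u$ and }g_\pi(i)=z\,],\qquad
 a_u=\PP_{\pi\sim\mu}[\,g_\pi\text{ serves }u\,]=\sum_za_{uiz}.
\]
Over the choice of a candidate, $a_u$ has mean $(1-1/G)^s\ge1/H$. As $a_u\le1$, the event $a_u\ge1/(2H)$ has probability at least $1/(2H)$. The number of candidates for which it occurs is binomial with mean at least $2U$. By Chebyshev's inequality, it is at least $U$ with probability at least $1-2/U$.

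Fix such a collection of candidates. The event defining $a_{uiz}$ depends only on the variables simulated in step 2. Hence $\hat a_{uiz}$ is an average of $m$ independent indicators with mean $a_{uiz}$. By Hoeffding's inequality, it deviates from that mean by more than $1/(2K)$ with probability at most $2e^{-m/(2K^2)}\le2(KU)^{-2}$. There are $KU$ triples $(u,i,z)$. So with probability at least $1-2/(KU)$,
\begin{equation}\label{eq:estimate}
 |\hat a_{uiz}-a_{uiz}|\le1/(2K)\qquad\text{for all }u,i,z.
\end{equation}
Assume this from now on. If $u$ excludes $(i,z)$, then $a_{uiz}=0$. Therefore $w_{uiz}\ge a_{uiz}$ for all triples. Every candidate with $a_u\ge1/(2H)$ is kept, and the reduction does not reject.

Apply the same estimate to $m$ independent samples from $\mu$. It shows that there exist satisfying assignments $\pi_1,\dots,\pi_m$ whose frequencies
\[
 \bar a_{uiz}=\frac1m\bigl|\{\ell\in[m]:\ g_{\pi_\ell}\text{ serves $u$ and }g_{\pi_\ell}(i)=z\}\bigr|
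\]
are all within $1/(2K)$ of $a_{uiz}$. These assignments are used only in the analysis. The frequencies vanish on excluded pairs, so \eqref{eq:estimate} gives
\begin{equation}\label{eq:sandwich}
 \bar a_{uiz}\le w_{uiz}\le\bar a_{uiz}+2/K\qquad\text{for all }u,i,z.
\end{equation}
The sum $\bar a_u=\sum_z\bar a_{uiz}$ does not depend on $i$. For a user $u$ and any item $i$, we obtain from \eqref{eq:sandwich} and step 3 that
\begin{equation}\label{eq:mass}
 \bar a_u\ge W_{ui}-\frac{2Z}{K}=W_{ui}-\frac1{2HI}\ge\Bigl(1-\frac1I\Bigr)W_{ui}>0 .
\end{equation}

The complete table $P'_{uiz}=\bar a_{uiz}/\bar a_u$ has a model of dimension $m$. Namely, let $\vec p_u$ be uniform on those $\ell$ for which $g_{\pi_\ell}$ serves $u$, and let $(\vec E_{iz})_\ell$ be the indicator of $g_{\pi_\ell}(i)=z$. By \eqref{eq:sandwich} and \eqref{eq:mass},
\[
 P_{uiz}\ge\frac{\bar a_{uiz}}{W_{ui}}=\frac{\bar a_u}{W_{ui}}\,P'_{uiz}\ge\Bigl(1-\frac1I\Bigr)P'_{uiz}.
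\]
Lemma~\ref{lem:repair} yields $\dim(P)\le mIZ$. Since $IZ\le K/4$, this proves \eqref{eq:yes}.

\subsection*{Unsatisfiable formulas}

Fix a stereotype $g$ with $g(i)\in A_i$ for all $i$; other stereotypes serve nobody. For $y$ in the support of $\nu$, consider the nonempty list
\[
 \Lambda_y=\{\,g(i)|_y:\ y\prec i\,\}.
\]
Let the first player in the repeated game answer according to $g$, and let the second answer with a uniformly random element of $\Lambda_y$. Given $y$, they win with probability $1/|\Lambda_y|$. Consequently,
\[
 \PP_{y\sim\nu}\bigl[\,|\Lambda_y|\le2G\,\bigr]\le2G\cdot2^{-\beta t}\le1/4 .
\]
The stereotype serves a candidate only if $B^k\cap\Lambda_{y^k}=\emptyset$ for all $k$. The set $B^k$ misses a given list of more than $2G$ strings with probability at most $(1-1/G)^{2G}<1/4$. So each of the $s$ independent conditions holds with probability at most $1/2$, and $g$ serves a random candidate with probability at most $2^{-s}=1/U$.

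The probability that $g$ serves at least $K$ candidates is therefore at most
\[
 \binom{4HU}{K}U^{-K}\le\Bigl(\frac{4eH}{K}\Bigr)^K=\Bigl(\frac e{IZ}\Bigr)^K .
\]
There are $Z^I\le2^K$ stereotypes. Except with probability $(2e/(IZ))^K=o(1)$, none of them serves $K$ candidates. Whichever candidates become users, Lemma~\ref{lem:cover} then gives \eqref{eq:no}.

\subsection*{Choice of parameters}

For part (a), let $G$ be a fixed power of two with $G\ge10/\varepsilon$. Then $t$ and $Z$ are constants, and $I$ is polynomial in $n$. Put $s=G\lceil\log(IZ)\rceil=O(\log n)$. Then $U$ is polynomial in $n$, $IZ\le U^{1/G}$ and $K\le4U^{3/G}$. For large $n$,
\[
 IZ\le K\le K^3\lceil\log(KU)\rceil\le U^{10/G}\le U^\varepsilon .
\]
Together with \eqref{eq:yes} and \eqref{eq:no}, this proves (a).

For part (b), let $G=s$ be the power of two in $(n^{1/4}/2,\,n^{1/4}]$. Then $H=4$, $t=O(\log n)$ and $K=2^{O(\log^2n)}$. Since $\log\log U=\log s\ge\frac14\log n-1$, there is a constant $C$ such that
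\[
 IZ\le K\le K^3\lceil\log(KU)\rceil\le2^{C(\log\log U)^2}=R .
\]
A polynomial-time algorithm for GapDim$(R,U/R)$ would thus decide $\varphi$ in randomized time $2^{O(n^{1/4})}$. A formula on $v$ variables without repeated clauses has length $n=O(v^3\log v)$. The running time is then $2^{o(v)}$, contrary to rETH. \qed

\section{Proof of Theorem~\ref{thm:missing}}\label{app:missing}

We again reduce from a 3SAT formula $\varphi$ of large length $n$, and we put $\tau=\sqrt{\log n}$. We use a PCP with small error, a disperser of small degree and a two-source extractor.

\begin{theorem}[{\cite{dfkrs}; see \cite[Theorem 1.5]{dhk}}]\label{thm:pcp}
There are a constant $q$ and a polynomial-time map from $\varphi$ to a system $\Phi$ of $2^r$ constraints, where $r=O(\log n)$. Each constraint involves at most $q$ variables over an alphabet of size $2^{O(\tau)}$. The value of $\Phi$ is $1$ if $\varphi$ is satisfiable, and at most $2^{-\tau}$ otherwise.
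\end{theorem}

\begin{theorem}[\cite{zuckerman}]\label{thm:disperser}
For every constant $\varepsilon>0$ and every $\gamma=\gamma(m)\in(0,1/2]$, there is a polynomial-time computable family of maps $\{0,1\}^m\times[\Delta]\to\{0,1\}^{m'}$, with $\Delta=O(\lceil m/\log(1/\gamma)\rceil)$ and $m'=\Omega(m)$, such that the image of $X\times[\Delta]$ has size at least $\gamma2^{m'}$ whenever $|X|\ge2^{\varepsilon m}$.
\end{theorem}

\begin{theorem}[{\cite[Theorem 1.3]{li}, building on \cite{cz}}]\label{thm:extractor}
There are a constant $C_0$ and a polynomial-time computable family of maps from $\{0,1\}^\ell\times\{0,1\}^\ell$ to strings of length $(\log\ell)^{\Omega(1)}$ with the following property. For any two independent inputs of min-entropy at least $(\log\ell)^{C_0}$, the output is within total variation distance $\ell^{-\Omega(1)}$ of uniform.
\end{theorem}

\subsection*{The reduction}

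\emph{Blocks.} Apply Theorem~\ref{thm:disperser} with $\gamma=2^{-\lfloor\tau/2\rfloor}$ and with $m=\Theta(\log n)$ so large that $m'\ge r$ and $M:=2^m\ge n$. Then $\Delta=O(\tau)$. Truncate the outputs to $r$ bits, which does not decrease the density of any image. This assigns to each $j\in[M]$ a set of $O(\tau)$ constraints, which we call \emph{block} $j$, such that
\begin{equation}\label{eq:blocks}
 \text{any $M^\varepsilon$ or more blocks together contain at least a $2^{-\tau/2}$ fraction of the constraints.}
\end{equation}
An assignment to the variables of one block is described by $O(\tau^2)=O(\log n)$ bits. None of the constants so far depends on $d$.

\emph{Items and ratings.} The items are the tuples $i=(j_0,\dots,j_q)\in[M]^{q+1}$. Let $A_i$ be the set of pairs $(b,\sigma)$, where $b\in[d]$ and $\sigma$ is an assignment to the variables of the blocks $j_0,\dots,j_q$ that satisfies all constraints in these blocks. If $j$ occurs in $i$, we write $\sigma_j$ for the restriction of $\sigma$ to block $j$.

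If some $A_i$ is empty, then $\varphi$ is unsatisfiable, and we output the zeros of a fixed large table of all stereotypes. Otherwise we set $Z=\max_i|A_i|$ and identify each $A_i$ with a subset of $[Z]$. For $n\ge d$ we have
\[
 IZ\le M^{q+1}\cdot d\cdot2^{O(\log n)}\le M^c ,
\]
where $c\ge1$ depends only on $\varepsilon$.

\emph{Users.} The users are the tuples $u=(u_1,\dots,u_d)\in[M]^d$. Thus $U=M^d$ and $IZ\le U^{c/d}$. We call $u_1,\dots,u_{d-1}$ the \emph{blocks of $u$}; the last coordinate only distinguishes users with the same blocks.

Choose $\ell=\Theta(\log n)$ so that the users, and the assignments to any one block, have injective encodings in $\{0,1\}^\ell$. Take the first $\lceil\log d\rceil$ output bits of the map in Theorem~\ref{thm:extractor} and apply a fixed surjection onto $[d]$. This defines $h:\{0,1\}^\ell\times\{0,1\}^\ell\to[d]$. For large $n$ the error of the extractor is less than $1/(2d)$, so every value of these bits occurs. With $L=2^{\lceil(\log\ell)^{C_0}\rceil}$ we therefore have
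\begin{equation}\label{eq:ramsey}
 h(X\times Y)=[d]\qquad\text{whenever }|X|,|Y|\ge L .
\end{equation}
Since $\log L=(\log\log n)^{O(1)}$, for large $n$ we also have
\begin{equation}\label{eq:small}
 (dL)^q<2^{\tau/2}\qquad\text{and}\qquad 2\le L\le M^\varepsilon .
\end{equation}

\emph{Known entries.} Every user excludes all pairs $(i,z)$ with $z\notin A_i$. In addition, $u$ excludes the rating $(b,\sigma)$ of item $i$ if some block $j$ of $u$ occurs in $i$ and $h(u,\sigma_j)=b$. All other entries are missing.

For fixed $d$ and $\varepsilon$, this exclusion table is computable in polynomial time. It has a model, because for each item and each $\sigma$ a user excludes at most $d-1$ values of $b$.

\subsection*{Satisfiable formulas}

Let $\pi$ satisfy $\Phi$. For $b\in[d]$, let $g_b(i)$ be the pair consisting of $b$ and the restriction of $\pi$ to the blocks of $i$. Given a user $u$, choose $b\in[d]$ different from the $d-1$ values $h(u,\pi_{u_1}),\dots,h(u,\pi_{u_{d-1}})$. Then $g_b$ serves $u$. By Lemma~\ref{lem:cover}, $\dim(P)\le d$.

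\subsection*{Unsatisfiable formulas}

Fix a stereotype $g$ with $g(i)\in A_i$ for all $i$; again, other stereotypes serve nobody. For each block $j$ and each $b\in[d]$, put
\[
 \Lambda_{jb}=\{\,\sigma_j:\ g(i)=(b,\sigma)\text{ for some item $i$ in which $j$ occurs}\,\}.
\]
Call $j$ \emph{heavy} if $|\Lambda_{jb}|\ge L$ for some $b$, and \emph{light} otherwise.

We first show that there are fewer than $M^\varepsilon$ light blocks. Suppose not. For each variable $x$ that occurs in a light block, fix one such block $j(x)$. Let $S_x$ be the set of values given to $x$ by the assignments in $\bigcup_b\Lambda_{j(x)b}$. Then $1\le|S_x|\le dL$. Assign to these variables independent uniform elements of their sets $S_x$, and assign the other variables arbitrarily.

Consider a constraint in a light block $j$. List its variables as $x_1,\dots,x_q$, with repetitions if necessary, and let
\[
 i=\bigl(j,j(x_1),\dots,j(x_q)\bigr),\qquad g(i)=(b,\sigma).
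\]
The assignment $\sigma$ satisfies the constraint because $j$ occurs in $i$. Moreover, $\sigma(x_k)\in S_{x_k}$ for every $k$ because $j(x_k)$ occurs in $i$. The random assignment hence satisfies the constraint with probability at least $(dL)^{-q}$. By \eqref{eq:blocks} and \eqref{eq:small}, the value of $\Phi$ is at least $2^{-\tau/2}(dL)^{-q}>2^{-\tau}$. This contradicts Theorem~\ref{thm:pcp}.

It follows that at most $M^{1+\varepsilon(d-1)}$ users have only light blocks. Now let $j$ be heavy, say $|\Lambda_{jb}|\ge L$. Let $X_j$ be the set of users who are served by $g$ and have $j$ among their blocks. Each element of $\Lambda_{jb}$ has the form $\sigma_j$, where $g(i)=(b,\sigma)$ and $j$ occurs in $i$. No user $u\in X_j$ excludes this rating, so $h(u,\sigma_j)\ne b$. Thus $b\notin h(X_j\times\Lambda_{jb})$, and \eqref{eq:ramsey} forces $|X_j|<L$.

There are at most $M$ heavy blocks. By \eqref{eq:small} and $d\ge2$, the number of users served by $g$ is at most
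\[
 M^{1+\varepsilon(d-1)}+ML\le2M^{1+\varepsilon(d-1)}\le M^{1+\varepsilon d}=U^{1/d+\varepsilon}.
\]
Lemma~\ref{lem:cover} gives $\dim(P)\ge U^{1-1/d-\varepsilon}$. \qed

\section{Proof of Proposition~\ref{prop:algorithm}}\label{app:algorithm}

For a set $V$ of users we define a procedure $\mathrm{Cover}(V,k)$, which either fails or returns stereotypes that together serve $V$. For $k=1$, it looks, item by item, for a rating that no user in $V$ excludes. It returns the resulting stereotype, or fails if some item has no such rating.

For $k\ge2$, let $V_{iz}$ be the set of users in $V$ who exclude $(i,z)$. The procedure calls $\mathrm{Cover}(V_{iz},k-1)$ for all $(i,z)$. Let $V'$ consist of the users in $V$ who belong to no $V_{iz}$ with a successful call. The procedure then calls $\mathrm{Cover}(V',1)$. If this last call fails, it fails. Otherwise it returns the outputs of all successful calls.

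We claim that $\mathrm{Cover}(V,k)$ succeeds if some stereotypes $g_1,\dots,g_k$ together serve $V$. This is clear for $k=1$. For $k\ge2$, each set $V_{i,g_1(i)}$ is served by $g_2,\dots,g_k$, so its call succeeds by induction. Hence $g_1$ serves all of $V'$, and the last call succeeds too.

By induction, the output contains at most $IZ(IZ+1)^{k-2}+1\le(IZ+1)^{k-1}$ stereotypes for $k\ge2$. The running time is polynomial for fixed $k$. By Lemma~\ref{lem:cover}, $\mathrm{Cover}([U],d)$ succeeds. We retain one serving stereotype for each user and turn these into a model as in appendix~\ref{app:lemmas}. Its dimension is at most
\[
 \min\{U,(IZ+1)^{d-1}\}\le U^{1-1/d}(IZ+1)^{1-1/d}\le2N^{1-1/d}.
\]
This proves the proposition. \qed

\section{Proofs of Lemmas~\ref{lem:cover} and~\ref{lem:repair}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
For each $\omega\in[D]$ and item $i$, normalization provides a rating $g_\omega(i)$ with $(\vec E_{i,g_\omega(i)})_\omega\ge1/Z$. Suppose that none of the stereotypes $g_\omega$ serves $u$. Let $F$ be the set of pairs that $u$ excludes. For every $\omega$, it contains a pair $(i,g_\omega(i))$. Therefore
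\[
 \sum_{(i,z)\in F}\vec p_u^{\,T}\vec E_{iz}=\sum_\omega(\vec p_u)_\omega\sum_{(i,z)\in F}(\vec E_{iz})_\omega\ge\frac1Z .
\]
The left side has at most $IZ$ terms, each less than $1/(IZ^2)$, which is a contradiction. So the $g_\omega$ together serve all users, and $DK\ge U$ if each serves at most $K$.

Conversely, let $g_1,\dots,g_D$ together serve all users of an exclusion table. Let $(\vec E_{iz})_\omega$ be the indicator of $g_\omega(i)=z$, and let $\vec p_u$ be the unit vector of a stereotype that serves $u$. This model predicts zero for every excluded pair.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:repair}]
Let $\vec p_u^{\,\prime},\vec E'_{iz}$ be a model for $P'$ of dimension $D=\dim(P')$. The numbers $\rho_{uiz}=IP_{uiz}-(I-1)P'_{uiz}$ are nonnegative and sum to one over $z$. We define a model with coordinates $(\omega,k,y)\in[D]\times[I]\times[Z]$. Such a coordinate behaves like $\omega$, except that it gives rating $y$ to item $k$:
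\[
 (\vec p_u)_{\omega ky}=\frac1I\,(\vec p_u^{\,\prime})_\omega\,\rho_{uky},\qquad
 (\vec E_{iz})_{\omega ky}=\begin{cases}(\vec E'_{iz})_\omega&\text{if }k\ne i,\\ \delta_{yz}&\text{if }k=i.\end{cases}
\]
These vectors are nonnegative and satisfy both normalization conditions. Separating the terms with $k\ne i$ from those with $k=i$ gives
\[
 \vec p_u^{\,T}\vec E_{iz}=\frac{I-1}{I}\,P'_{uiz}+\frac1I\,\rho_{uiz}=P_{uiz}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{agkm} S.~Arora, R.~Ge, R.~Kannan and A.~Moitra. Computing a nonnegative matrix factorization -- provably. \emph{STOC}, 2012.

\bibitem{bs} P.~Berman and G.~Schnitger. On the complexity of approximating the independent set problem. \emph{Information and Computation} 96, 1992.

\bibitem{bhangale} A.~Bhangale. NP-hardness of coloring 2-colorable hypergraph with poly-logarithmically many colors. \emph{ICALP}, 2018.

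\bibitem{blumsingh} A.~Blum and M.~Singh. Learning functions of $k$ terms. \emph{COLT}, 1990.

\bibitem{chhk} P.~Chalermsook, S.~Heydrich, E.~Holm and A.~Karrenbauer. Nearly tight approximability results for minimum biclique cover and partition. \emph{ESA}, 2014.

\bibitem{cz} E.~Chattopadhyay and D.~Zuckerman. Explicit two-source extractors and resilient functions. \emph{Annals of Mathematics} 189, 2019.

\bibitem{dfkrs} I.~Dinur, E.~Fischer, G.~Kindler, R.~Raz and S.~Safra. PCP characterizations of NP: toward a polynomially-small error-probability. \emph{Computational Complexity} 20, 2011.

\bibitem{dhk} I.~Dinur, P.~Harsha and G.~Kindler. Polynomially low error PCPs with polyloglog $n$ queries via modular composition. \emph{STOC}, 2015. arXiv:1505.06362.

\bibitem{drs} I.~Dinur, O.~Regev and C.~Smyth. The hardness of 3-uniform hypergraph coloring. \emph{Combinatorica} 25, 2005.

\bibitem{fk} U.~Feige and J.~Kilian. Zero knowledge and the chromatic number. \emph{Journal of Computer and System Sciences} 57, 1998.

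\bibitem{gos} T.~Gur, J.~O'Connor and N.~Spooner. A zero-knowledge PCP theorem. \emph{STOC}, 2025. arXiv:2411.07972.

\bibitem{hra} N.~Harrigan, T.~Rudolph and S.~Aaronson. Representing probabilistic data via ontological models. arXiv:0709.1149, 2007.

\bibitem{ks} S.~Khot and R.~Saket. Hardness of coloring 2-colorable 12-uniform hypergraphs with $2^{(\log n)^{\Omega(1)}}$ colors. \emph{SIAM Journal on Computing} 46, 2017.

\bibitem{li} X.~Li. Improved constructions of two-source extractors. arXiv:1508.01115, 2015.

\bibitem{ly} C.~Lund and M.~Yannakakis. On the hardness of approximating minimization problems. \emph{Journal of the ACM} 41, 1994.

\bibitem{openai} OpenAI. Hardness of finding large independent sets in three-colorable graphs. Preprint, \texttt{github.com/openai/math}, 2026.

\bibitem{raz} R.~Raz. A parallel repetition theorem. \emph{SIAM Journal on Computing} 27, 1998.

\bibitem{shitov} Y.~Shitov. A universality theorem for nonnegative matrix factorizations. arXiv:1606.09068, 2016.

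\bibitem{starkq} C.~J.~Stark. Learning optimal quantum models is NP-hard. arXiv:1510.02800, 2015.

\bibitem{stark} C.~J.~Stark. Top-N recommendations from expressive recommender systems. arXiv:1511.06718, 2015.

\bibitem{vavasis} S.~A.~Vavasis. On the complexity of nonnegative matrix factorization. \emph{SIAM Journal on Optimization} 20, 2009.

\bibitem{ys} T.~Yianni and F.~Shahandeh. Complexity of contextuality. arXiv:2506.09133, 2025.

\bibitem{zuckerman} D.~Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. \emph{Theory of Computing} 3:103--128, 2007.

\end{thebibliography}

\end{document}
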